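\documentclass[runningheads]{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb R}
\def\e{\varepsilon}
\def\x{\mathbf x}
\def\y{\mathbf y}
\def\z{\mathbf z}
\def\w{\mathbf w}
\def\p{\mathbf p}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\lmax}{\lambda_{\max}(W)}
\newcommand{\lmin}{\lambda^+_{\min}(W)}

\begin{document}
\title{Decentralized Personalized Federated Learning:\\
A Short Proof of the Lower Bound for All Personalization Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper revisits the communication lower bound of Sadiev et al.\ for decentralized personalized federated learning. Their argument computes the minimizer of a hard quadratic problem and estimates it by computer algebra. We give a short proof in which the minimizer is never computed. Dividing each optimality condition by the corresponding entry of the minimizer, and summing, shows that no entry is much smaller than any other. One estimate covers every value of the personalization parameter, with explicit constants. A brief derivation of the matching upper bound is also included.
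\keywords{Federated Learning, Decentralized Optimization, Lower Bounds, Harnack Inequality}
\end{abstract}

\section{Introduction}

In federated learning, $n$ devices train models on data that they keep to themselves. A single shared model may fit some devices badly, while purely local training ignores what the others know. Personalized federated learning takes a middle course: device $i$ has a loss $f_i$ and a model $x_i\in\R^d$, and disagreement between the models is penalized. For networks without a server, Sadiev et al.~\cite{sadiev} studied the problem
\begin{equation}\label{problem}
\min_{\x\in\R^{nd}}F(\x)=\underbrace{\sum_{i=1}^n f_i(x_i)}_{f(\x)}
+\underbrace{\frac\lambda2\langle\x,W\x\rangle}_{g(\x)},
\end{equation}
where $\x$ stacks $x_1,\dots,x_n$ and the matrix $W$ describes the network. They proved a lower bound on the number of communications \cite[Theorem~1]{sadiev}, and matched it up to logarithms by applying a known method for composite optimization \cite[Theorem~3]{sadiev}. The lower bound is the difficult half of this result, and it is our main subject.

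Bounds of this kind start from Nesterov's chain function \cite{nesterov}. Arjevani and Shamir \cite{arjevani} gave its odd and even links to different machines, and Scaman et al.~\cite{scaman} placed them on distant parts of a path. An algorithm then reaches new coordinates slowly, and one has to show that the unreached coordinates of the minimizer are not too small. If all models must be equal, this is easy, because the minimizer is a geometric sequence. For finite $\lambda$ the minimizer varies from node to node. Hanzely et al.~\cite{hanzely} handled this for a centralized penalty. Building on their argument, \cite{sadiev} derives a $2\times2$ matrix recursion, tunes a boundary term so that the minimizer follows an eigenvector, and bounds the eigenvalue in three parameter regimes using Taylor approximations and Mathematica. An analogue for min-max problems appears in \cite{borodich}. We know of no other proof for problem~\eqref{problem}.

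\subsection{Preliminaries}

Norms are Euclidean, and $x^{(t)}$ is the $t$-th coordinate of $x$.
\begin{assumption}\label{as:func}
Every $f_i:\R^d\to\R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}
Under this assumption $F$ has a unique minimizer $\x^*=(x_1^*,\dots,x_n^*)$.

\subsection{Communication}

The devices are the vertices of a fixed connected undirected graph $\mathcal G$.
\begin{definition}
A gossip matrix for $\mathcal G$ is a symmetric positive semi-definite matrix $\hat W\in\R^{n\times n}$ whose kernel is spanned by $(1,\dots,1)^\top$ and whose nonzero off-diagonal entries correspond exactly to the edges of $\mathcal G$.
\end{definition}
In \eqref{problem} we take $W=\hat W\otimes I_d$. Its largest and smallest positive eigenvalues are $\lmax$ and $\lmin$. As in \cite{sadiev}, $\chi$ is an upper bound on their ratio.

\section{Contributions}

\begin{itemize}
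\item \emph{A short proof of the lower bound.} We replace the recursion, the boundary tuning, the case analysis and the computer algebra by one inequality for $\ln\x^*$ and one application of Cauchy--Schwarz. The inequality is Moser's logarithmic estimate \cite{moser}, which is well known on graphs \cite{holopainen,delmotte} and takes a few lines to prove. Our contribution is its use for this lower bound.
\item \emph{All parameter values.} The estimate holds for every $\lambda>0$ and $L>\mu$, and every local function is $\mu$-strongly convex. The latter requires a different hard instance from that of \cite{sadiev}; see Remark~\ref{rem:ends}.
\item \emph{Tightness.} For completeness, Section~\ref{sec:alg} derives the matching upper bound by a known method that needs no restarts. The proof of the lower bound does not use that section.
\end{itemize}

\section{Lower Bounds}

We use the class of algorithms from \cite{sadiev}.
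\begin{assumption}\label{as:alg}
Node $i$ has a memory $\cM_i\subseteq\R^d$, initially $\{x_i^0\}$, from which its iterates and its output are taken. Each iteration is of one of two kinds. A local computation replaces every $\cM_i$ by ${\rm span}\{x,\nabla f_i(x):x\in\cM_i\}$. A communication replaces every $\cM_i$ by the span of the memories of $i$ and its neighbors.
\end{assumption}
Local computations are free in what follows. Put
\[
\Lambda=\min\left\{\sqrt{\frac{\lambda\lmax}{\mu}},\ \sqrt{\frac{(L-\mu)\chi}{\mu}}\right\}.
\]

\begin{theorem}\label{th:lower}
For every $\chi\ge3$ there is a path $\mathcal G$, on $n$ vertices, with the following property. Let $\hat W$ be any positive multiple of its Laplacian, let $L>\mu>0$, and let $\lambda,R,\e>0$. Then $\lmax/\lmin\le\chi$, and there are a dimension $d$ and functions $f_1,\dots,f_n$ satisfying Assumption~\ref{as:func}, with $\max_j\|x_j^*\|=R$, such that any algorithm satisfying Assumption~\ref{as:alg} and started at $\x^0=0$ makes at least
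\begin{equation}\label{bound}
\frac{\Lambda}{32}\ln\frac{R^2}{2\e}-n
\end{equation}
communications before any node $i$ holds a point $x_i$ with $\|x_i-x_i^*\|^2\le\e$.

If moreover $L\ge2\mu$ and $\lambda\lmin\ge\mu$, then $n\le2\Lambda$. Hence, for $R=1$, the number of communications is
\[
\Omega\left(\min\left\{\sqrt{\frac{\lambda\lmax}{\mu}},\ \sqrt{\frac{(L-\mu)\chi}{\mu}}\right\}\log\frac1\e\right).
\]
\end{theorem}

The last assertion is Theorem~1 of \cite{sadiev}. Both the implied constant and the threshold on $\e$ are absolute. Taking $R$ to be a large absolute constant instead gives $\frac\Lambda{32}\ln\frac1\e$ for every $\e$. As in \cite{sadiev}, the dimension grows with the number of communications to be ruled out.

The full proof is in Appendix~\ref{app}. It shows that all $nd$ entries of $\x^*$ lie within a factor $e^{O(nd/\Lambda)}$ of each other, while half of the entries at each node stay zero for $\Omega(nd)$ communications.

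\section{Algorithms}\label{sec:alg}

As in \cite{sadiev}, the roles of $f$ and $g$ depend on $\lambda$. Let $\ell\le\ell'$ be their smoothness constants $L$ and $\lambda\lmax$ in increasing order, and let $h_1,h_2$ be the corresponding functions. In place of the restarted method of \cite{sadiev} we use the accelerated proximal extragradient scheme of Monteiro and Svaiter \cite{monteiro}. Its strongly convex form and the potential argument below are essentially those of Kovalev et al.~\cite{kovalev}.

Put $\tau=\sqrt{\mu/(\mu+2\ell)}$ and start from $\y=\z=\x^0$. One iteration maps $(\y,\z)$ to $(\y^+,\z^+)$ as follows.
\begin{enumerate}
\item Set $\w=(\y+\tau\z)/(1+\tau)$ and $\Phi(\x)=\langle\nabla h_1(\w),\x\rangle+h_2(\x)+\ell\|\x-\w\|^2$.
\item Find $\y^+$ with $\|\nabla\Phi(\y^+)\|\le\ell\|\y^+-\w\|$.
\item Set $\z^+=(1-\tau)\z+\tau\y^+-\frac\tau\mu\nabla F(\y^+)$.
\end{enumerate}
Step 2 uses accelerated gradient descent. On an $\alpha$-strongly convex, $\beta$-smooth function, $T$ steps of it multiply the squared distance to the minimizer by at most $(1+\beta/\alpha)(1-\sqrt{\alpha/\beta})^T$ \cite[Section~2.2]{nesterov}. A call to $\nabla f$ is one local computation, and a call to $\nabla g$ is one communication.

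\begin{theorem}
Let Assumption~\ref{as:func} hold, let $\hat W$ be any gossip matrix with $\lmax/\lmin\le\chi$, and let $\lambda\lmax\ge\mu$. Let $\Psi^0$ be the initial value of $\Psi=F(\y)-F(\x^*)+\frac\mu2\|\z-\x^*\|^2$, and let $0<\e\le\Psi^0/2$. The method reaches $\Psi\le\e$ with the following numbers of communications and local computations:
\[
N^{\rm comm}=O\left(\min\left\{\sqrt{\tfrac{\lambda\lmax}\mu},\sqrt{\tfrac{L\chi}\mu}\right\}\log\tfrac{\Psi^0}\e\log\tfrac{2\ell'}\ell\right),\qquad
N^{\rm loc}=O\left(\sqrt{\tfrac L\mu}\log\tfrac{\Psi^0}\e\log\tfrac{2\ell'}\ell\right).
\]
\end{theorem}
These are the rates of \cite[Theorem~3]{sadiev}, with a second logarithm that does not depend on $\e$.

\begin{proof}
Let $\p=\nabla F(\y^+)$. The vector $\p+2\ell(\y^+-\w)=\nabla\Phi(\y^+)+\nabla h_1(\y^+)-\nabla h_1(\w)$ has norm at most $2\ell\|\y^+-\w\|$. Squaring gives $\langle\p,\y^+-\w\rangle\le-\|\p\|^2/(4\ell)$. By strong convexity of $F$ and convexity of $\|\cdot\|^2$,
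\begin{align*}
F(\y^+)&\le(1-\tau)F(\y)+\tau F(\x^*)+\langle\p,\y^+-(1-\tau)\y-\tau\x^*\rangle-\tfrac{\tau\mu}2\|\y^+-\x^*\|^2,\\
\tfrac\mu2\|\z^+-\x^*\|^2&\le\tfrac{(1-\tau)\mu}2\|\z-\x^*\|^2+\tfrac{\tau\mu}2\|\y^+-\x^*\|^2
-\tau\langle\p,(1-\tau)\z+\tau\y^+-\x^*\rangle+\tfrac{\tau^2}{2\mu}\|\p\|^2.
\end{align*}
Adding these and using $(1-\tau^2)/(4\ell)=\tau^2/(2\mu)$, we get
\[
\Psi^+\le(1-\tau)\Psi+(1-\tau^2)\langle\p,\y^+-\w\rangle+\tfrac{\tau^2}{2\mu}\|\p\|^2\le(1-\tau)\Psi .
\]
So $O(\sqrt{\ell/\mu}\log(\Psi^0/\e))$ iterations suffice, each with two calls to $\nabla h_1$.

The function $\Phi$ is $2\ell$-strongly convex and $3\ell'$-smooth. If $\hat\y$ is its minimizer, Step 2 is therefore complete once $\|\y^+-\hat\y\|\le\frac\ell{4\ell'}\|\w-\hat\y\|$. Starting from $\w$, this takes $O(\sqrt{\ell'/\ell}\log(2\ell'/\ell))$ calls to $\nabla h_2$.

If $h_2=g$, we may instead start from $\w-\frac1{2\ell}\nabla\Phi(\w)=\hat\y-\frac\lambda{2\ell}W(\w-\hat\y)$, which is within $\frac{\ell'}{2\ell}\|\w-\hat\y\|$ of $\hat\y$. The iterates then stay in $\hat\y+{\rm range}\,W$, where $\Phi$ has condition number at most $\min\{\chi,2\ell'/\ell\}$. So $O(\sqrt\chi\log(2\ell'/\ell))$ calls also suffice. Multiplying the inner and outer counts gives both bounds.\qed
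\end{proof}

\section{Conclusion}

The communication lower bound for \eqref{problem} does not require a formula for the minimizer. It is enough that the Hessian of the hard instance is a graph Laplacian plus $\mu I$. It would be interesting to find a similar argument for the min-max problems of \cite{borodich}, which lack this structure.

\appendix
\section{Proof of Theorem \ref{th:lower}}\label{app}

We use the split chain of \cite{arjevani,scaman} on a path cut into thirds. This arrangement is standard; see, for example, \cite{yarmoshik}.

\paragraph{The network.}
Let $m=\max\{1,\lfloor\sqrt\chi/2\rfloor\}$, $n=3m$ and $D=m+1$. Let $\mathcal G$ be the path $1,2,\dots,n$, and let $\hat W$ be $\sigma>0$ times its Laplacian. The eigenvalues of $\hat W$ are $4\sigma\sin^2\frac{\pi j}{2n}$ for $0\le j<n$. Thus
\begin{equation}\label{network}
n\le3D,\qquad\chi\le4D^2,\qquad\lmax\le4\sigma .
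\end{equation}
The condition number is $\kappa=\lmax/\lmin=\cot^2\frac\pi{2n}$. Since $\theta\le\tan\theta\le4\theta/\pi$ on $[0,\pi/4]$, we have $n/2\le\sqrt\kappa\le2m$. This gives $\kappa\le\chi$ when $m\ge2$, and for $m=1$ we have $\kappa=3\le\chi$. If $L\ge2\mu$ and $\lambda\lmin\ge\mu$, then $\Lambda\ge\sqrt\kappa\ge n/2$, as the theorem claims. It remains to prove \eqref{bound}.

\paragraph{The functions.}
For $t\ge0$, let $\cV_t=\{1,\dots,m\}$ if $t$ is even and $\cV_t=\{2m+1,\dots,3m\}$ if $t$ is odd. The distance between $\cV_t$ and $\cV_{t+1}$ is $D$. With $c=(L-\mu)/2$, and with $a>0$ and $d$ to be chosen at the end, define
\[
f_i(x)=\frac\mu2\|x\|^2+\frac c2\sum_{1\le t<d:\ i\in\cV_t}\big(x^{(t)}-x^{(t+1)}\big)^2-a\,\mathbf 1_{\{i\in\cV_0\}}\,x^{(1)} .
\]
For fixed $i$ the pairs $\{t,t+1\}$ in the sum are disjoint. Each eigenvalue of $\nabla^2f_i$ is therefore $\mu$ or $\mu+2c=L$, and Assumption~\ref{as:func} holds.

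Regard the entry $x_i^{(t)}$ of $\x$ as a value $x_v$ at the vertex $v=(i,t)$ of a connected weighted graph $H$ with $nd$ vertices. Its edges are
\begin{itemize}
\item the \emph{horizontal} edges $(i,t)\sim(i+1,t)$, of weight $\lambda\sigma$;
\item the \emph{vertical} edges $(i,t)\sim(i,t+1)$ for $i\in\cV_t$, of weight $c$.
\end{itemize}
Write $c_{uv}$ for these weights, and put $b_v=a$ on $\cV_0\times\{1\}$ and $b_v=0$ elsewhere. Then
\[
F(\x)=\frac\mu2\sum_vx_v^2+\frac12\sum_{uv\in H}c_{uv}(x_u-x_v)^2-\sum_vb_vx_v,
\]
where each edge is counted once. The optimality conditions are
\begin{equation}\label{opt}
\mu x_v^*+\sum_{u\sim v}c_{uv}(x_v^*-x_u^*)=b_v\ge0\qquad\text{for all }v.
\end{equation}

\begin{lemma}\label{lem:harnack}
All entries of $\x^*$ are positive, and $\min_vx_v^*>e^{-8dD/\Lambda}\max_vx_v^*$.
\end{lemma}

\begin{proof}
Suppose that a smallest entry $x_v^*$ is not positive. Then no term on the left of \eqref{opt} is positive, so all of them vanish. Thus $\x^*$ is zero at $v$ and at its neighbors. By connectivity $\x^*=0$, which contradicts $a>0$.

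We may therefore put $y_v=\ln x_v^*$. Divide \eqref{opt} by $x_v^*$ and sum over $v$. The edge $uv$ contributes $c_{uv}(2-x_u^*/x_v^*-x_v^*/x_u^*)$. Since $s^2\le e^s+e^{-s}-2$, we obtain
\begin{equation}\label{energy}
\sum_{uv\in H}c_{uv}(y_u-y_v)^2\le\sum_{uv\in H}c_{uv}\left(\frac{x_u^*}{x_v^*}+\frac{x_v^*}{x_u^*}-2\right)\le\mu nd .
\end{equation}

For each $1\le t<d$ there are $m$ vertical edges between levels $t$ and $t+1$. Keep only one with the smallest $|y_u-y_v|$, and give it weight $cm$. This does not increase the left side of \eqref{energy}. The kept edges and the horizontal edges form a spanning tree $\mathcal T$, with fewer than $nd$ edges of weight $\lambda\sigma$ and fewer than $d$ edges of weight $cm$. By Cauchy--Schwarz,
\[
(\max y-\min y)^2\le\Big(\sum_{uv\in\mathcal T}|y_u-y_v|\Big)^2
\le\mu nd\left(\frac{nd}{\lambda\sigma}+\frac d{cm}\right)
=d^2\left(\frac{\mu n^2}{\lambda\sigma}+\frac{6\mu}{L-\mu}\right).
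\]
By \eqref{network}, the right side is at most
\[
d^2D^2\left(\frac{36\mu}{\lambda\lmax}+\frac{24\mu}{(L-\mu)\chi}\right)\le\frac{60\,d^2D^2}{\Lambda^2}<\left(\frac{8dD}\Lambda\right)^2 .
\]
\qed
\end{proof}

The second lemma is the usual count of reachable coordinates, as in \cite{scaman,sadiev}. Let $E_t={\rm span}\{e_1,\dots,e_t\}\subseteq\R^d$, with $E_0=\{0\}$.

\begin{lemma}\label{lem:chain}
Let $1\le k<d$. As long as fewer than $kD$ communications have been made, every memory is contained in $E_k$.
\end{lemma}

\begin{proof}
For $0\le t\le k$, let $q_t$ be the number of communications made when some memory first leaves $E_t$, with $q_t=\infty$ if none does. If $i\notin\cV_t$, then $\nabla f_i(E_t)\subseteq E_t$, so $\cM_i$ can leave $E_t$ only by a communication with a neighbor whose memory has already left it. Hence the first exit from $E_t$ occurs in $\cV_t$, and a node at distance $s$ from $\cV_t$ cannot exit before $q_t+s$ communications have been made.

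Likewise, the first exit from $E_{t+1}$ occurs in $\cV_{t+1}$, at distance at least $D$ from $\cV_t$. That memory has then also left $E_t$. So $q_{t+1}\ge q_t+D$, and $q_k\ge kD$.\qed
\end{proof}

To finish the proof of Theorem~\ref{th:lower}, let
\[
k=\left\lfloor\frac\Lambda{32D}\ln\frac{R^2}{2\e}\right\rfloor .
\]
Since $D\le n$, the number $kD$ is at least \eqref{bound}. If $k\le0$, the bound is trivial for any $d$. Otherwise take $d=2k$. By \eqref{opt}, $\x^*$ is proportional to $a$, and we choose $a$ so that $\max_j\|x_j^*\|=R$. The largest entry of $\x^*$ is then at least $R/\sqrt d$.

Suppose that fewer than $kD$ communications have been made, and let $x_i\in\cM_i$ for any node $i$. By Lemma~\ref{lem:chain}, the last $k$ coordinates of $x_i$ are zero. Lemma~\ref{lem:harnack} gives
\[
\|x_i-x_i^*\|^2\ge k\min_v(x_v^*)^2>k\,\frac{R^2}d\,e^{-16dD/\Lambda}=\frac{R^2}2\,e^{-32kD/\Lambda}\ge\e .
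\]
At least $kD$ communications are therefore needed.\qed

\begin{remark}\label{rem:ends}
It matters that $\cV_t$ contains a constant fraction of the nodes. In \cite{sadiev} only the two end nodes hold the chain, and the inner nodes hold either $0$, which is not strongly convex, or $\frac\mu2\|x\|^2$. In the second case, as $\lambda\to\infty$, the inner coordinates of the limiting common model satisfy
\[
n\mu x^{(t)}=(L-\mu)\big(x^{(t-1)}-2x^{(t)}+x^{(t+1)}\big).
\]
A geometric solution with ratio $\gamma<1$ then has $\gamma+\gamma^{-1}=2+n\mu/(L-\mu)$. For $n=(L-\mu)/\mu=100$ this gives $\gamma<0.39$, whereas \cite[Lemma~2]{sadiev} asserts $\gamma\ge0.7$ for large $\lambda$. So that lemma does not hold as stated for the strongly convex instance. In the proof of Lemma~\ref{lem:harnack}, the $m=n/3$ parallel vertical edges cancel this factor $n$, and the theorem of \cite{sadiev} follows as stated.
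\end{remark}

\end{document}
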